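# A Short Proof of the Correctness of Spectrode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobriban's method Spectrode computes the limit spectrum of a sample covariance matrix by solving an ordinary differential equation near the real axis. His main result is that, for atomic population spectra, the computed support converges and the computed density converges uniformly. We give a short, self-contained proof. The method returns *exact* values of the Stieltjes transform at slightly displaced arguments, and one algebraic identity shows that this transform is Hölder continuous up to the axis. The proof covers every aspect ratio $\gamma\ne1$ and gives error rates. It also specifies how small two internal tolerances should be. We show by example that the particular values named for them in the original paper do not suffice.

## 1 Introduction

When the dimension and the sample size grow proportionally, the eigenvalues of a sample covariance matrix have a deterministic limit distribution, the limit empirical spectral distribution (ESD) [2, 3]. It is determined by the population spectral distribution (PSD) through an implicit equation for a Stieltjes transform, and must usually be found numerically.

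Spectrode [1] does this in three steps. It locates the support by a grid search. It then runs a fixed-point algorithm (FPA) once for each support interval, at a small height $\delta$ above the lower endpoint. Finally, it carries that value across the interval with an ordinary differential equation (ODE).

The convergence proof in [1], the only one we know of, follows the error in the computed *value* through several intermediate approximations. This is delicate, because the ODE becomes singular at the edges as $\delta\to0$. We follow the error in the *argument* instead. The stopping rule of FPA bounds this error directly, and the ODE leaves it unchanged.

### 1.1 Highlights

1. **One identity describes the ESD.** Identity (8) gives the continuity of the Stieltjes transform and the structure of the support. The results of Silverstein and Choi [4], on which [1] relies, are not assumed.
2. **One invariant controls the algorithm.** Each computed value is the true transform at a point within $3\delta/4$ of the intended one. No Gronwall estimate or Poisson kernel estimate is needed.
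3. **Little is imported.** Beyond calculus, the proof uses the Silverstein equation, Stieltjes inversion, and uniqueness for smooth ODEs. The convergence of FPA, quoted in [1] from [5], is proved in a few lines.

### 1.2 Properties of Spectrode

#### 1.2.1 Background

Fix an aspect ratio $\gamma>0$, $\gamma\neq1$, and a PSD $H$ with masses $w_j>0$ at points $0<t_1<\dots<t_J$. Let $F$ be the limit ESD. We will see that, away from the origin, $F$ has a continuous density $f$ supported on intervals $[l_k,u_k]$, where $0<l_1<u_1<\dots<l_K<u_K$. We set $f(0)=0$. As in [1], the atom at zero for $\gamma>1$ is not counted among the intervals.

#### 1.2.2 Correctness of Spectrode

Given $H$, $\gamma$ and a precision parameter $\varepsilon$, the method returns $\hat K$, intervals $[\hat l_k,\hat u_k]$ and a function $\hat f$. The main results of [1], Theorems 3.3 and 3.6 there, assert that as $\varepsilon\to0$,

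$$\hat K\to K,\tag{1}$$

$$\hat l_k\to l_k,\qquad \hat u_k\to u_k,\tag{2}$$

$$\sup_{x\in\mathbb R}|\hat f(x)-f(x)|\to0.\tag{3}$$

We prove (1) and (2) in Theorem 2.3, and (3) in Theorem 2.4.

Claim (3) needs a clarification. Lemmas 3.9 and 3.10 of [1] take the FPA tolerance and the Euler step to be sufficiently small for each $\varepsilon$. We prove (3) in this sense, with explicit thresholds, and also when the ODE is solved exactly. Elsewhere, [1] sets the tolerance to $\varepsilon$ and takes Euler steps of order $\varepsilon^{1/2}$, at height $\delta=\varepsilon^2$. Either choice can make (3) false, as we show in Section 2.4. That section is not needed for the proof.

Section 3 applies the result to moments, and Section 4 discusses earlier work.

## 2 Theoretical Results

### 2.1 Background

Let $\mathbb C^+$ be the open upper half-plane. The companion law $\underline F=\gamma F+(1-\gamma)I_{[0,\infty)}$ is a probability distribution. Its Stieltjes transform $v(\zeta)=\int(x-\zeta)^{-1}d\underline F(x)$ maps $\mathbb C^+$ into $\mathbb C^+$ and satisfies the Silverstein equation [2, 3]:

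$$z(v(\zeta))=\zeta\quad(\zeta\in\mathbb C^+),\qquad\text{where}\quad z(y)=-\frac1y+\gamma\sum_j\frac{w_jt_j}{1+t_jy}.\tag{4}$$

This is all we use from random matrix theory. Differentiating (4) gives $v'=1/z'(v)$, which is the ODE solved by Spectrode.

### 2.2 Our approach

We restate the method with a name for each tuning parameter. The parameters $h,\delta,\eta,\rho$ are positive functions of $\varepsilon$.

> **Algorithm 1: Spectrode** [1]
>
> 1. **Support.** Take a finite real grid that avoids the poles of $z$ and meets every subinterval of $[-1/h,1/h]$ of length $h$. If $\gamma<1$, covering $[-1/h,0]$ is enough. Order the grid points $y$ by the value of $-1/y$, and mark those with $z'(y)>0$. Wherever a marked and an unmarked point are neighbors, evaluate $z$ at either one. Call the results, in order, $\hat l_1,\hat u_1,\dots,\hat l_{\hat K},\hat u_{\hat K}$.
>
> Then, for each interval $[\hat l,\hat u]=[\hat l_k,\hat u_k]$:
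>
> 2. **FPA.** Put $\zeta=\hat l+i\delta$ and $y_0=-1/\zeta$. Iterate
> $$y_{n+1}=-\Big(\zeta-\gamma\sum_j\frac{w_jt_j}{1+t_jy_n}\Big)^{-1}$$
> until $|z(y_n)-\zeta|\le\eta$. Call the last iterate $\hat v_0$.
> 3. **ODE.** Solve $\hat v'(x)=1/z'(\hat v(x))$ on $[\hat l,\hat u]$, with $\hat v(\hat l)=\hat v_0$.
> 4. **Density.** On an output grid from $\hat l$ to $\hat u$ with spacing at most $\rho$, set
> $$\hat f(x)=\frac1{\pi\gamma}\operatorname{Im}\Big(\hat v(x)+\frac{1-\gamma}{x+i\delta}\Big).$$
> Reset $\hat f$ to zero at $\hat l$ and $\hat u$, and interpolate linearly.
>
> Outside the computed intervals, set $\hat f=0$.

We assume that, as $\varepsilon\to0$,

$$h,\delta,\rho\to0,\qquad \eta\le\delta/2,\qquad \tau=o(\delta^3).\tag{5}$$

Here Step 3 is carried out either exactly ($\tau=0$), or by Euler's method with steps at most $\tau$ on a partition containing the output grid. In particular, the choices $\delta=\varepsilon^2$ and $\rho\asymp\varepsilon^{1/2}$ of [1] are allowed. All constants in Section 2.3 depend only on $H$ and $\gamma$.

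The algebra is easiest in the variable $s=-1/y$. With $a_j=\gamma w_jt_j^2$, define

$$\Phi(s)=z(-1/s)=s+\gamma\sum_jw_jt_j+\sum_j\frac{a_j}{s-t_j},\qquad Q(s)=\sum_j\frac{a_j}{|s-t_j|^2}.$$

Then $\Phi(0)=0$, $Q(0)=\gamma$, and $\Phi'=1-Q$ on the real line. Moreover,

$$\operatorname{Im}\Phi(s)=(1-Q(s))\operatorname{Im}s,\tag{6}$$

$$\Phi(s)-\Phi(r)=(s-r)\Big(1-\sum_j\frac{a_j}{(s-t_j)(r-t_j)}\Big).\tag{7}$$

### 2.3 Correctness of Spectrode

#### 2.3.1 Inverting the Silverstein equation

Consider the closed set $D=\{s:\operatorname{Im}s\ge0,\ Q(s)\le1\}$, where $Q(t_j)=\infty$.

**Lemma 2.1 (The inverse of $\Phi$).** *The map $\Phi$ is a bijection from $D$ onto $\overline{\mathbb C^+}$, and is strictly increasing on $D\cap\mathbb R$. Its inverse $\sigma$ is $1/3$-Hölder continuous on bounded sets, and $\sigma=-1/v$ on $\mathbb C^+$.*

*Proof.* Apply $2\operatorname{Re}(pq)=|p|^2+|q|^2-|p-\bar q|^2$ to each term of the sum in (7). For $s\ne r$ this gives

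$$\operatorname{Re}\frac{\Phi(s)-\Phi(r)}{s-r}=1-\frac{Q(s)+Q(r)}2+\frac{|s-\bar r|^2}2\sum_j\frac{a_j}{|s-t_j|^2|r-t_j|^2}.\tag{8}$$

For $s,r\in D$ we have $Q(s),Q(r)\le1$ and $|s-\bar r|\ge|s-r|$. So on each bounded subset of $D$, the right side is at least $c|s-r|^2$ for some $c>0$. Hence $\Phi$ is injective on $D$, increases strictly on $D\cap\mathbb R$, and satisfies $|\Phi(s)-\Phi(r)|\ge c|s-r|^3$ on bounded subsets.

On $D$ we have $|s-t_j|\ge\sqrt{a_j}$, so $\Phi(s)-s$ is bounded. Thus bounded sets have bounded preimages. This proves the Hölder claim, and shows that $\Phi(D)$ is closed.

By (6), $\Phi(D)\subset\overline{\mathbb C^+}$. If $\zeta\in\mathbb C^+$, then $s=-1/v(\zeta)\in\mathbb C^+$ satisfies $\Phi(s)=\zeta$ by (4), and so $s\in D$ by (6). Hence the closed set $\Phi(D)$ contains $\mathbb C^+$, and $\sigma=-1/v$ there. ∎

We record two consequences. First,

$$y\in\mathbb C^+\ \text{ and }\ z(y)\in\mathbb C^+\quad\Longrightarrow\quad y=v(z(y)),\tag{9}$$

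because (6) places $-1/y$ in $D$. Second, $\Phi(0)=0$ implies $\sigma(\zeta)\ne0$ for $\zeta\ne0$. So $v=-1/\sigma$ extends to $\overline{\mathbb C^+}\setminus\{0\}$. The extension is $1/3$-Hölder continuous on compact subsets, and its values avoid the poles $0,-1/t_j$ of $z$.

#### 2.3.2 Correctness of the support

On each component of $\mathbb R\setminus\{t_1,\dots,t_J\}$, the function $Q$ is strictly convex. It tends to $\infty$ at each $t_j$ and to $0$ at $\pm\infty$. Therefore, for some $K\ge1$,

$$\{s\in\mathbb R:\Phi'(s)>0\}=(-\infty,c_1)\cup(c_2,c_3)\cup\dots\cup(c_{2K},\infty),\tag{10}$$

with at most one interval in each component, so that $c_1<\dots<c_{2K}$. Also, $D\cap\mathbb R$ consists of the closure of (10) and finitely many other points. Put $l_k=\Phi(c_{2k-1})$ and $u_k=\Phi(c_{2k})$.

**Lemma 2.2 (The true support).** *We have $0<l_1<u_1<\dots<l_K<u_K$. On $\mathbb R\setminus\{0\}$, the law $F$ has the continuous density $f=\operatorname{Im}v/(\pi\gamma)$, whose support is $\bigcup_k[l_k,u_k]$. If $\gamma<1$, there is no atom at zero.*

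*Proof.* The endpoints are ordered because $\Phi$ increases on $D\cap\mathbb R$. The unique maximizer of $\Phi$ on $(-\infty,t_1)$ is $c_1$. Since $\Phi'(0)=1-\gamma\ne0$, we have $c_1\neq0$, and so $l_1>\Phi(0)=0$.

The formula for $f$ follows from Stieltjes inversion and the continuity of $v$. For $x\neq0$, it shows that $f(x)=0$ exactly when $\sigma(x)$ is real, that is, when $x\in\Phi(D\cap\mathbb R)$. Up to finitely many points, this set is $(-\infty,l_1]\cup[u_1,l_2]\cup\dots\cup[u_K,\infty)$.

If $\gamma<1$, then $0\in D$ and $\sigma(0)=0$. Thus $-\zeta v(\zeta)=\Phi(\sigma(\zeta))/\sigma(\zeta)\to1-\gamma$ as $\zeta\to0$. This limit is the mass of $\underline F$ at zero, so $F$ has no mass there. ∎

**Theorem 2.3 (Correctness of $\hat K$, $\hat l_k$ and $\hat u_k$).** *For all sufficiently small $h$, we have $\hat K=K$ and*

$$0\le l_k-\hat l_k\le Ch^2,\qquad 0\le\hat u_k-u_k\le Ch^2.$$

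*Proof.* The map $s=-1/y$ has derivative $s^2$, and sends $|y|>1/h$ into $|s|<h$. So in the variable $s$, the grid has gaps $O(h)$ throughout a fixed neighborhood of $[c_1,c_{2K}]$. If $\gamma<1$, then $\Phi'(0)>0$ gives $c_1>0$, and negative $y$ suffice.

Since $z'(y)=s^2\Phi'(s)$, the marked points are those in the set (10). For small $h$, each interval in (10) and each of the $K$ intervals between them contains a grid point. So the marking changes exactly $2K$ times, once within $O(h)$ of each of $c_1,\dots,c_{2K}$. By (10), $c_{2k-1}$ is a local maximum of $\Phi$ and $c_{2k}$ is a local minimum. This gives the signs of the errors, and Taylor's formula gives their size. ∎

#### 2.3.3 Correctness of the density

**Theorem 2.4 (Correctness of $\hat f$).** *Assume (5). For all sufficiently small $\varepsilon$, Algorithm 1 is well defined and terminates, and*

$$\sup_{x\in\mathbb R}|\hat f(x)-f(x)|\le C(\delta+\rho)^{1/3}.$$

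The proof follows two lemmas, one for Step 2 and one for Step 3. Fix a computed interval $[\hat l,\hat u]$, and let

$$R=\{\xi:\ l_1/2\le\operatorname{Re}\xi\le2u_K,\ \ 0\le\operatorname{Im}\xi\le1\}.$$

By Theorem 2.3, for small $\varepsilon$ this fixed rectangle contains every disc $|\xi-x-i\delta|\le\delta$ with $x\in[\hat l,\hat u]$.

**Lemma 2.5 (FPA returns an exact value).** *Step 2 terminates, and $\hat v_0=v(\xi_0)$ for some $\xi_0$ with $|\xi_0-\hat l-i\delta|\le\delta/2$.*

*Proof.* In terms of $s_n=-1/y_n$, the iteration reads $s_0=\zeta$, $s_{n+1}=\zeta+s_n-\Phi(s_n)$. By (6),

$$\operatorname{Im}s_{n+1}=\delta+Q(s_n)\operatorname{Im}s_n,$$

so all iterates lie in $\mathbb C^+$. Let $s_*=\sigma(\zeta)$ and $d_n=|s_n-s_*|$. By (7) and the Cauchy–Schwarz inequality, $d_{n+1}^2\le Q(s_n)Q(s_*)\,d_n^2$. Dividing by the previous display gives

$$\frac{d_{n+1}^2}{\operatorname{Im}s_{n+1}}\le Q(s_*)\,\frac{d_n^2}{\operatorname{Im}s_n}.$$

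By (6), $Q(s_*)<1$, so these ratios tend to zero. Since $\operatorname{Im}s_n\le\operatorname{Im}s_*+d_n$, it follows that $d_n\to0$. Hence $z(y_n)=\Phi(s_n)\to\zeta$, and the iteration stops.

The stopping rule says that $\xi_0=z(\hat v_0)$ is within $\eta\le\delta/2$ of $\hat l+i\delta$. In particular $\xi_0\in\mathbb C^+$, and (9) applies. ∎

**Lemma 2.6 (The ODE returns exact values).** *For small $\varepsilon$ and every output grid point $x$, we have $\hat v(x)=v(\xi)$ for some $\xi$ with $|\xi-x-i\delta|\le3\delta/4$.*

*Proof.* The function $x\mapsto v(\xi_0+x-\hat l)$ solves the ODE and starts at $\hat v_0$. It is the only solution, because $1/z'$ is analytic near each of its values. This proves the lemma when the ODE is solved exactly.

Now consider Euler's method, with nodes $x_n$, steps $\tau_n=x_{n+1}-x_n\le\tau$ and values $\hat v_{n+1}=\hat v_n+\tau_n/z'(\hat v_n)$. Put $\xi_n=z(\hat v_n)$. We show by induction that

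$$\hat v_n=v(\xi_n),\qquad|\xi_n-x_n-i\delta|\le3\delta/4.$$

The case $n=0$ is Lemma 2.5. Suppose the claim holds up to $n$, so that $\xi_n\in R$ and $\operatorname{Im}\xi_n\ge\delta/4$. For $\xi\in\mathbb C^+$ we have $|v'(\xi)|\le\int|x-\xi|^{-2}d\underline F(x)=\operatorname{Im}v(\xi)/\operatorname{Im}\xi$. Therefore

$$|\hat v_{n+1}-\hat v_n|=\tau_n|v'(\xi_n)|\le\frac{4\tau_n}{\delta}\operatorname{Im}\hat v_n.$$

Since $\tau/\delta\to0$, we get $\hat v_{n+1}\in\mathbb C^+$ for small $\varepsilon$. For the same reason, the step stays in a fixed neighborhood of the compact set $v(R)$ on which $z''$ is bounded. Taylor's formula for $z$ at $\hat v_n$ then gives

$$|\xi_{n+1}-\xi_n-\tau_n|\le C\tau_n^2/\delta^2.$$

Sum this over the steps taken so far, whose total length is at most $2u_K$:

$$|\xi_{n+1}-x_{n+1}-i\delta|\le\frac\delta2+\frac{2Cu_K\tau}{\delta^2}\le\frac{3\delta}4.$$

The last inequality holds for small $\varepsilon$ by (5), and none of the smallness conditions depends on $n$. Thus $\xi_{n+1}\in\mathbb C^+$, and (9) gives $\hat v_{n+1}=v(\xi_{n+1})$. ∎

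*Proof of Theorem 2.4.* By Theorem 2.3, the computed intervals contain the true ones. So $f=\hat f=0$ outside the computed intervals and at their endpoints. At any other output grid point $x$, Lemmas 2.2 and 2.6 give

$$\pi\gamma\,|\hat f(x)-f(x)|\le|v(\xi)-v(x)|+\frac{|1-\gamma|\,\delta}{x^2}\le C\delta^{1/3},$$

because $|\xi-x|\le2\delta$ and $v$ is $1/3$-Hölder continuous on $R$. Between grid points, $\hat f(x)$ is a convex combination of its values at two grid points within $\rho$ of $x$. At those points, $f$ differs from $f(x)$ by at most $C\rho^{1/3}$. ∎

This completes the proof of (1)–(3). For the height and output grid of [1], the density error is $O(\varepsilon^{1/6})$. Alternatively, one can keep $\eta=\varepsilon$ and Euler steps of order $\varepsilon^{1/2}$, and satisfy (5) by taking $\delta=\varepsilon^{1/7}$.

### 2.4 Two examples

We now show that some restriction on each of $\eta$ and $\tau$ is necessary. We do not claim that the thresholds in (5) are optimal. The examples concern the algorithm as analyzed in [1]. We have not examined the accompanying software, which uses a higher-order solver.

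**Proposition 2.7.** *Let $H$ have mass $1/2$ at each of $1$ and $4$, and let $\gamma=2/5$. Take $h=\varepsilon$, $\delta=\varepsilon^2$, and uniform output grids with $\lceil\varepsilon^{-1/2}\rceil$ points.*

*(a) If $\eta=\varepsilon$, then (3) fails, both for the exact ODE and for Euler's method with steps tending to zero.*

*(b) If $\eta\le\delta/2$ but Euler's method is run on the output grid, then $\sup_x\hat f(x)\to\infty$.*

*Proof.* (a) In this example,

$$\Phi(s)=s+1+\frac{1/5}{s-1}+\frac{16/5}{s-4}=\frac85+\frac{(s-\frac85)(s-2)^2}{(s-1)(s-4)}.$$

So $s=2$ is a local maximum, and $l_2=\Phi(2)=8/5$. The equation $\Phi(s)=l_2$ also has the spurious root $s=8/5$, at which $\Phi'=-1/9$.

By Theorem 2.3, FPA starts at $s_0=\zeta=8/5+O(\varepsilon^2)$. Its first residual is therefore $|\Phi(\zeta)-\zeta|=O(\varepsilon^2)$, which is below $\eta$ for small $\varepsilon$. It stops at once, and $\hat v_0\to-5/8$.

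Near $-5/8$, the field $1/z'$ is analytic, and it is real on the real axis. So on a fixed short interval to the right of $l_2$, the exact solutions and the Euler polygons converge uniformly to a real function. Hence $\hat f\to0$ on that interval, while $f$ does not vanish identically there.

(b) Consider the first support interval, and let $b=v(l_1)=-1/c_1$. Then $z'(b)=0$ and $z''(b)=c_1^4\Phi''(c_1)=-2\kappa$ with $\kappa>0$. By Theorem 2.3 and Lemma 2.5, $\xi_0-l_1=O(\varepsilon^2)$ and $\operatorname{Im}\xi_0\ge\varepsilon^2/2$. The difference $d=\hat v_0-b\in\mathbb C^+$ tends to zero by continuity of $v$, and

$$\xi_0-l_1=-\kappa d^2+O(|d|^3).$$

Taking absolute values gives $|d|=O(\varepsilon)$. Taking imaginary parts gives $\varepsilon^2/2\le2\kappa|d|\operatorname{Im}d+O(\varepsilon^3)$, so $\operatorname{Im}d\ge c\varepsilon$ for some $c>0$. Consequently, for some $c'>0$,

$$\operatorname{Im}\frac1{z'(\hat v_0)}=\frac{\operatorname{Im}d}{2\kappa|d|^2}+O(1)\ge\frac{c'}\varepsilon.$$

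The first Euler step has length of order $\varepsilon^{1/2}$. It therefore produces a density value of order at least $\varepsilon^{-1/2}$. ∎

## 3 Applications

The uniform bound gives a rate for the moment computation in Corollary 4.1 of [1].

**Corollary 3.1 (Moments of the ESD).** *Assume (5), and let $g$ be locally integrable on $(0,\infty)$. For small $\varepsilon$,*

$$\Big|\int_0^\infty g\hat f\,dx-\int_0^\infty gf\,dx\Big|\le C(\delta+\rho)^{1/3}\int_{l_1/2}^{2u_K}|g|\,dx.$$

*Proof.* By Theorem 2.3, both $f$ and $\hat f$ vanish outside $[l_1/2,2u_K]$. Apply Theorem 2.4. ∎

## 4 Related Work

### 4.1 The support and the density

The algorithm and claims (1)–(3) are due to Dobriban [1]. The continuity of $v$ up to the axis and the description of the support by the sign of $z'$ are due to Silverstein and Choi [4], following [2]. Statement (9) is the classical uniqueness of the solution of (4).

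Lemma 2.1 follows Biane's treatment of free convolution with a semicircle law [6]. Up to an additive constant and a normalization, $\Phi$ and $D$ are his map and the closure of his domain. Identity (8) is the Cauchy–Schwarz argument for injectivity familiar from [4, 6], with the remainder kept. Hölder continuity with exponent $1/3$ is known for general quadratic vector equations [8]. Ledoit and Wolf [7] use the variable $-1/v$ and the convexity of $Q$ to locate the support. We claim no novelty for these facts about the ESD.

### 4.2 Fixed-Point Algorithm (FPA)

The convergence of FPA follows from the work of Belinschi and Bercovici [9], and from Couillet, Debbah and Silverstein [5]. The ratio in Lemma 2.5 comes from the semi-metric $|s-r|/\sqrt{\operatorname{Im}s\operatorname{Im}r}$. Louart [10] and Chouard [11] use this semi-metric to prove contraction for such iterations. Cordero-Grande [12] observed numerically that an accelerated iteration can select a spurious root near the axis, an effect related to Proposition 2.7(a).

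### 4.3 Other Methods

Other ways to compute limit spectra include one-dimensional root finding [7], Anderson mixing with homotopy [12], and a Newton homotopy with a convergence guarantee [13]. These works study different algorithms, and do not reprove (1)–(3).

Backward error analysis is a standard idea. So is the fact that a path-following ODE preserves the residual of the equation it came from; see [14]. Our contribution is to combine these ideas with (9), which reduces the correctness of Spectrode to the continuity of $v$. The resulting error bounds and Proposition 2.7 also appear to be new.
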